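# Link Noise Selects Interior Solutions in Distributed Asynchronous Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The asynchronous algorithms of Srivastava and Nedić for constrained consensus and optimization over noisy links converge to a random solution. We ask whether this solution can lie on the boundary of the solution set. For consensus with nondegenerate link noise and step size exponent $\theta_1<1$, it almost surely does not. Consequently, after finitely many steps every agent satisfies the private constraints of all other agents forever, a property that can fail over perfect links. At $\theta_1=1$ the answer changes when a constant of the network and the sets crosses $1/2$. For optimization we determine exactly which pairs of exponents $(\theta_1,\theta_2)$ in the range of Srivastava and Nedić guarantee a limit in the relative interior of the optimal set. The condition is $\theta_2\ge 2\theta_1-\frac12$ for piecewise linear problems and $\theta_2\ge\theta_1+\frac14$ for general convex problems with sharp minima. We give the corresponding condition for every order of growth.

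## I. Introduction

In constrained consensus, the agents of a network must agree on a point of $X=\bigcap_i X_i$, although agent $i$ knows only the convex set $X_i$ [2]. In the optimization version, the point must also minimize a sum of private convex functions. Srivastava and Nedić [1] gave algorithms for both problems over random networks with noisy links. At its $\Gamma$th update, an agent uses the step size $\Gamma^{-\theta_1}$ for averaging and $\Gamma^{-\theta_2}$ for its subgradient. All agents then converge almost surely to a common random solution $z$.

This paper asks where in the solution set $z$ lies. If the consensus limit is interior to $X$, the agents become exactly feasible in finite time. If it is on the boundary, they may never do so. For example, let two agents with $X_1=[0,1]$ and $X_2=[-1,1]$ start at $0$ and $-1$ and gossip over a perfect link. The first stays at $0$, and the second is infeasible forever. In optimization, a relative interior solution of a linear program identifies the constraints that are tight at all solutions, a well-known feature of interior-point methods [3]. For an $\ell_1$-regularized problem, it is a solution of largest support.

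We show that link noise produces interior limits for an explicit range of step sizes. The noise still to come after time $k$ has size $k^{1/2-\theta_1}$, and the limit is interior when nothing that holds the agents at the boundary is of larger order. For consensus this is the case whenever $\theta_1<1$, with no smoothness assumption on the sets. For $\theta_1=1$ it can fail, and it does fail for gossip under a mild condition. For optimization there are three competing effects. They give three inequalities on $(\theta_1,\theta_2)$ that together are necessary and sufficient.

Later work on local projections, such as [4], [5], proves convergence in other settings, but to our knowledge does not locate the limit within the solution set. Without constraints, the mean and variance of the consensus limit are studied in [6]. Finite convergence in convex feasibility is usually obtained by overrelaxing the projections [7], [8], whereas we leave the algorithm unchanged. The closest probabilistic results concern boundary limits of bandit algorithms and reinforced processes on $[0,1]$ [9], [10], and avoidance of unstable equilibria [11], [12]. In the former, there are no projections and the noise vanishes at the boundary. The latter need an unstable direction, which a convex problem does not have. From [12] we take the idea of contradicting convergence with the tail of the noise series. We also use moving comparison points as in [13], [14], a property of quadratic penalties for linear programs that goes back to [15], and comparison with the mean flow as in [16].

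Section II describes the algorithms and assumptions. Section III proves a general criterion for an interior limit. Sections IV and V treat consensus and optimization, and Section VI concludes. The Appendix contains the proof of one estimate.

*Notation and Terminology.* We write $|\cdot|$ for the Euclidean norm, a prime for transposition, $P_K$ for projection on $K$, $\operatorname{ri}K$ for the relative interior, and $t_+=\max\{t,0\}$. For $w\in\mathbb R^n$, the bold letter $\mathbf w$ denotes $(w,\dots,w)\in(\mathbb R^n)^m$. Matrices of size $m\times m$ act blockwise on $(\mathbb R^n)^m$. The letters $c,C$ denote positive deterministic constants that do not depend on time and may change from line to line. We write $o_P(s_k)$ for random variables whose ratio to $s_k$ tends to zero in probability.

## II. Network Model, Algorithms and Assumptions

### A. Algorithms

There are $m\ge2$ agents, with initial points $x_{i,0}\in X_i\subset\mathbb R^n$. Communication at time $k$ is described by a random matrix $W_k$ with zero row sums and nonpositive off-diagonal entries. Let $\chi_{i,k}$ be the indicator that row $i$ of $W_k$ is nonzero, and put

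$$p_i=\mathbb E\chi_{i,k},\qquad \Gamma_{i,k}=\sum_{j\le k}\chi_{i,j},\qquad \alpha_{i,k}=\Gamma_{i,k}^{-\theta_1},\qquad\gamma_{i,k}=\Gamma_{i,k}^{-\theta_2}.$$

An agent with $\chi_{i,k}=0$ does not move. With $\xi_{ij,k}$ the noise on the link from $j$ to $i$, an updating agent forms

$$v_{i,k}=x_{i,k-1}-\alpha_{i,k}\sum_j[W_k]_{ij}x_{j,k-1}+\alpha_{i,k}\zeta_{i,k},\qquad \zeta_{i,k}=-\sum_{j\ne i}[W_k]_{ij}\xi_{ij,k}.$$

The consensus algorithm of [1] is

$$x_{i,k}=P_{X_i}[v_{i,k}].\tag{1}$$

The optimization algorithm, which minimizes $f=\sum_if_i$ over $X$, is

$$x_{i,k}=P_{X_i}\big[v_{i,k}-\gamma_{i,k}(d_{i,k}+\epsilon_{i,k})\big],\qquad d_{i,k}\in\partial f_i(v_{i,k}),\tag{2}$$

where $\epsilon_{i,k}$ is the subgradient error. We denote the optimal set by $X^*$ and the optimal value by $f^*$. For (1) we set $f_i=0$ and $X^*=X$.

### B. Assumptions and implications

The following assumptions hold throughout.

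**Assumption 1:** The matrices $W_k$ are i.i.d. and bounded. Their mean $\bar W$ is symmetric, and its null space is spanned by $\mathbf 1$.

**Assumption 2:** The sets $X_i$ are compact and convex, and $X$ has nonempty interior. The functions $f_i$ are convex and Lipschitz on $\mathbb R^n$.

**Assumption 3:** All variables are adapted to a filtration $(\mathcal F_k)$, and $(W_k,\xi_k)$ is independent of $\mathcal F_{k-1}$. The $\xi_{ij,k}$ are i.i.d. and independent of $W_k$, with zero mean and finite nonsingular covariance. Given $\mathcal F_{k-1},W_k,\xi_k$, the errors $\epsilon_{i,k}$ have zero mean and uniformly bounded second moments.

**Assumption 4:** For (1), $\frac12<\theta_1\le1$. For (2), all $p_i$ equal some $p$, and $\frac12<\theta_1<1$, $\frac{1+\theta_1}2<\theta_2\le1$.

This is the setting of Theorems 1 and 4 of [1], with the link noise now i.i.d. and nondegenerate. The gossip and broadcast protocols on a connected graph satisfy Assumption 1 [1, Lemmas 1 and 2].

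Four deterministic sequences appear repeatedly:

$$a_k=k^{-\theta_1},\qquad g_k=k^{-\theta_2},\qquad r_k=g_k/a_k,\qquad s_k=k^{1/2-\theta_1}.$$

For (1) we set $g_k=r_k=0$. Note that $a_k^2=s_k^2/k$.

Let $x_k=(x_{1,k},\dots,x_{m,k})\in\tilde X=\prod_iX_i$, and let $Q=\operatorname{diag}(p_i^{\theta_1})$. Distances in $(\mathbb R^n)^m$ refer to the norm $\|x\|=(x'Qx)^{1/2}$. Define

$$\mathcal E(x)=x'\bar Wx,\qquad S=\{\mathbf w:w\in X^*\},\qquad D(x)=\operatorname{dist}(x,S),\qquad D_k=D(x_k).$$

Let $F(x)=p^{1+\theta_1-\theta_2}\sum_if_i(x_i)$ for (2), and $F=0$ for (1). Let $F^*$ be the value of $F$ on $S$. The mean progress from $x$ toward a point $y$ is measured by

$$H_k(x,y)=2a_k\,x'\bar W(x-y)+2g_k\big(F(x)-F(y)\big).$$

This function is concave in $y$ and vanishes at $y=x$.

For $x\in\tilde X$, put $u=P_X[x_1]$. Lemma 7 of [1] gives $|x_1-u|\le C\sum_j|x_1-x_j|$, and hence

$$\|x-\mathbf u\|\le C\sqrt{\mathcal E(x)}.\tag{3}$$

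Since $F$ is Lipschitz, Young's inequality yields

$$H_k(x,y)\ge a_k\mathcal E(x)+2g_k\big(F(\mathbf u)-F^*\big)-Cg_kr_k\qquad(x\in\tilde X,\ y\in S).\tag{4}$$

## III. Preliminary Results

The first lemma says that at every relative boundary point, however singular, some inward normal enters the set.

**Lemma 1:** Let $K$ be compact and convex, and let $z\in K\setminus\operatorname{ri}K$. There is $\nu\ne0$ such that

$$z-\nu\in K\qquad\text{and}\qquad\nu'(w-z)\le0\quad\text{for all }w\in K.\tag{5}$$

*Proof:* Work in the span of $K-z$. Consider the open convex cone $\mathcal T=\{t(w-z):t>0,\ w\in\operatorname{ri}K\}$ and the cone $\mathcal T^*=\{e:e'(w-z)\ge0\text{ for all }w\in K\}$. If they were disjoint, some $e\ne0$ would have nonnegative inner product with all of $\mathcal T$ and nonpositive inner product with all of $\mathcal T^*$. The first property gives $e\in\mathcal T^*$, and then the second gives $|e|^2\le0$. So $w-z\in\mathcal T^*$ for some $w\in\operatorname{ri}K$, and we take $\nu=z-w$. ∎

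We will compare the iterates with points that depend on their limit, so we need a pathwise descent relation. Fix any $\eta\in(0,\theta_1-\frac12)$, and let

$$\kappa_k=k^{-1/2+\eta},\qquad\mathcal B_k=\Big\{\max_i|\Gamma_{i,k-1}-p_i(k-1)|>k^{1/2+\eta}\Big\}.$$

The sequence $\kappa_ka_k$ is summable and $o(1/k)$. Hoeffding's inequality gives $\mathbb P(\mathcal B_k)\le2m\exp(-2k^{2\eta})$. The next lemma is proved in the Appendix.

**Lemma 2:** For large $k$ there are $\mathcal F_k$-measurable $M_k$ and $b_k\ge0$ such that, almost surely, for all $y\in\tilde X$,

$$\begin{aligned}\|x_k-y\|^2\le{}&\|x_{k-1}-y\|^2-H_k(x_{k-1},y)+2(a_k\zeta_k+M_k)'(x_{k-1}-y)\\&+C\kappa_ka_k(D_{k-1}+r_k)\|x_{k-1}-y\|+b_k.\end{aligned}\tag{6}$$

Moreover, $\mathbb E[M_k\mid\mathcal F_{k-1}]=0$ and

$$\mathbb E[|M_k|^2\mid\mathcal F_{k-1}]\le Ca_k^2(D_{k-1}^2+r_k^2+\kappa_k^2),\qquad\mathbb E[b_k\mid\mathcal F_{k-1}]\le C(a_k^2+1_{\mathcal B_k}).$$

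The convergence result of [1] follows quickly, and we include the argument for completeness.

**Lemma 3** ([1])**:** Almost surely $x_k\to\mathbf z$ for a random $z\in X^*$.

*Proof:* Take conditional expectations in (6) with $y\in S$ and use (4). All error terms are almost surely summable, since Assumption 4 gives $\sum g_kr_k<\infty$. By the Robbins–Siegmund theorem [1, Lemma 3], almost surely $\|x_k-y\|$ converges for a countable dense set of $y\in S$, and hence for all $y\in S$. The same theorem gives

$$\sum_k\big[a_k\mathcal E(x_{k-1})+g_k(F(\mathbf u_{k-1})-F^*)\big]<\infty,\qquad u_k=P_X[x_{1,k}].$$

By (3), some cluster point of $(x_k)$ lies in $S$. It is therefore the limit. ∎

The following criterion is the source of all our positive results.

**Lemma 4:** Suppose $r_k\le s_k$. Fix $\tau\ge0$ and $y^\circ\in\tilde X$, and put $S_k=(1-\tau r_k)S+\tau r_ky^\circ$. Suppose there are $L>1$ and $R,\rho>0$ such that, for all large $k$, all $x\in\tilde X$ and all $y\in S_k$:

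a) $H_k(x,y)\ge-Cs_k/k$;

b) $H_k(x,y)\ge L\operatorname{dist}(x,S_k)^2/k$ whenever $Rs_k\le\operatorname{dist}(x,S_k)\le\rho$.

Then $z\in\operatorname{ri}X^*$ almost surely.

*Proof: Step 1: the distance to $S$ is at most of order $s_k$.* Let $\delta_k(x)=(\operatorname{dist}(x,S_k)-Rs_k)_+$. Uniformly on $\tilde X$,

$$|\delta_k-D|\le Cs_k,\qquad|\delta_k-\delta_{k-1}|\le Cs_k/k.$$

Fix a large $K$, and let $A_k$ be the event that $D_j\le\rho/2$ for $K\le j\le k$. Put $\delta=\delta_k(x_{k-1})$. Let $y$ be the point at distance $\delta$ from $x_{k-1}$ on the segment joining $x_{k-1}$ to its nearest point in $S_k$. Then $y\in\tilde X$ is $\mathcal F_{k-1}$-measurable, and $\delta_k(x_k)\le\|x_k-y\|$.

On $A_{k-1}$, concavity and (b) give $H_k(x_{k-1},y)\ge L\delta^2/k$. The term containing $\kappa_k$ in (6) is at most $o(1/k)(\delta^2+s_k^2)$. Also, for any $\varepsilon>0$,

$$\delta^2\le(1+\varepsilon/k)\,\delta_{k-1}(x_{k-1})^2+C_\varepsilon s_k^2/k.$$

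Hence $e_k=\mathbb E[\delta_k(x_k)^21_{A_k}]$ satisfies $e_k\le(1-L'/k)e_{k-1}+Cs_k^2/k$ for some $L'>1$ and all large $k$. Since $L'>2\theta_1-1$, induction gives $e_k=O(s_k^2)$.

Thus $\mathbb E[D_k^21_A]=O(s_k^2)$ for $A=\bigcap_kA_k$. By Lemma 3, $\mathbb P(A)\to1$ as $K\to\infty$. It follows that

$$(D_k/s_k)\text{ is tight},\qquad\sum_{j>k}\kappa_ja_j(D_{j-1}+r_j)=o_P(s_k).\tag{7}$$

*Step 2: a boundary limit constrains the future noise.* Define

$$T_k=\sum_{j>k}a_j\sum_i\zeta_{i,j},\qquad N_j=a_j\zeta_j+M_j.$$

For $w\in X^*$, apply (6) at each time $j>k$ with $y_j=\mathbf w+\tau r_j(y^\circ-\mathbf w)\in S_j$, and sum. Changing the comparison points costs at most $Cr_k\le Cs_k$ in total. By (a), the terms $-H_j$ contribute at most $Cs_k$. The last two terms of (6) contribute $o_P(s_k)$, by (7) and Lemma 2. The noise terms split as follows, with all sums over $j>k$:

$$\begin{aligned}\sum N_j'(x_{j-1}-y_j)={}&T_k'(z-w)+\Big(\sum M_j\Big)'(\mathbf z-\mathbf w)+\sum N_j'(x_{j-1}-x_k)\\&-\tau\Big(\sum r_jN_j\Big)'(y^\circ-\mathbf w)+\Big(\sum N_j\Big)'(x_k-\mathbf z).\end{aligned}$$

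The four series on the right have martingale difference terms and do not involve $w$. By Lemmas 2 and 3 and bounded convergence, the first three have second moments $o(s_k^2)$. The fourth has second moment $O(s_k^2)$ and is multiplied by a factor tending to zero. Therefore

$$\|\mathbf z-\mathbf w\|^2\le\|x_k-\mathbf w\|^2+2T_k'(z-w)+Cs_k+o_P(s_k)\qquad\text{for all }w\in X^*,\tag{8}$$

where the remainder does not depend on $w$.

We use (8) twice. First take $\mathbf w=\mathbf w_k$, the point of $S$ nearest to $x_k$. Since $w_k\to z$ and $T_k/s_k$ is tight, (7) and (8) give

$$\|x_k-\mathbf z\|^2\le2D_k^2+2\|\mathbf z-\mathbf w_k\|^2\le Cs_k+o_P(s_k).$$

Next, if $\nu$ satisfies (5) for $X^*$ at $z$, take $w=z-\nu$. Because $\nu'(w_k-z)\le0$,

$$\|x_k-\mathbf w\|^2-\|\mathbf z-\mathbf w\|^2=\|x_k-\mathbf z\|^2+2(x_k-\mathbf z)'Q\boldsymbol\nu\le\|x_k-\mathbf z\|^2+CD_k.$$

So, with a deterministic $C_0$, every such $\nu$ satisfies

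$$-\nu'T_k\le C_0(s_k+D_k)+o_P(s_k).\tag{9}$$

*Step 3: the noise violates this constraint.* For a nonzero rational vector $e$, let $Z_e$ be the set of points of $X^*$ at which (5) holds for some $\nu$ with $|\nu-e|\le|e|/4$. These sets are compact, and by Lemma 1 they cover the relative boundary. Suppose that $\Omega=\{z\in Z_e\}$ has positive probability.

By (7), choose $R'$ with $\mathbb P(D_k>R's_k)\le\mathbb P(\Omega)/2$ for all $k$. Then choose $J$ with $J|e|^2/4>C_0(1+R')+1$, and let

$$G_k=\big\{|T_k/s_k+Je|<J|e|/4\big\}.$$

On $\Omega\cap G_k$ we have $-\nu'T_k\ge J|e|^2s_k/4$. Thus (9) implies

$$\mathbb P\big(\Omega\cap\{D_k\le R's_k\}\cap G_k\big)\to0.\tag{10}$$

The vectors $\sum_i\zeta_{i,j}$ are i.i.d. and centered, with nonsingular covariance. By Lindeberg's theorem, $T_k/s_k$ converges in law to a nondegenerate Gaussian vector, so $\mathbb P(G_k)\to c>0$. Moreover, $G_k$ is independent of $\mathcal F_k$, and $\mathbb P(\Omega\mid\mathcal F_k)\to1_\Omega$ in $L^1$. The probability in (10) is therefore at least $c\,\mathbb P(\Omega)/2-o(1)$, a contradiction. ∎

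## IV. Constrained Consensus

In this section we consider algorithm (1). The relevant constant is

$$\lambda_*=\inf_{x\in\tilde X\setminus S}\frac{\mathcal E(x)}{D(x)^2},$$

which is positive by (3). We first prove finite-time feasibility, and then show how it fails for $\theta_1=1$.

### A. Feasibility in finite time

**Theorem 1:** Suppose that $\theta_1<1$, or that $\theta_1=1$ and $\lambda_*>\frac12$. Then almost surely $z$ is an interior point of $X$. Moreover, almost surely there is a finite time after which every agent lies in $X$ and no projection changes its argument.

*Proof:* For $y\in S$ we have $H_k(x,y)=2a_k\mathcal E(x)\ge2\lambda_*a_kD(x)^2$. In both cases $\lim_k2\lambda_*ka_k>1$, so Lemma 4 applies with $\tau=0$.

Almost surely $\alpha_{i,k}=O(a_k)$. Also $a_k\zeta_k\to0$, because $\sum a_k^2\mathbb E|\zeta_k|^2<\infty$. Hence $v_{i,k}\to z$, and eventually $v_{i,k}\in X$. ∎

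### B. The harmonic step size

Now let $\theta_1=1$, and let $\lambda_2$ be the smallest positive eigenvalue of $Q^{-1}\bar W$. Perturbing an interior point of $X$ along a corresponding eigenvector shows that $\lambda_*\le\lambda_2$.

We use the following facts about the gradient flow of a finite convex function restricted to $\tilde X$, in the norm $\|\cdot\|$ [17, Theorems 3.1 and 3.2]. The flow exists, is unique, and is nonexpansive in the initial point. Its speed is uniformly bounded and nonincreasing in time. The function decreases at a rate equal to the squared speed.

Let $\Phi_t$ be the flow of $\mathcal E/2$, and put

$$\Phi=\Phi_{\log2},\qquad h=\sqrt{\mathcal E},\qquad\varrho(x)=h(\Phi x)/h(x)\le1\quad(x\in\tilde X\setminus S).$$

The next lemma says that the decay of disagreement can only slow down. It is a constrained analogue of the monotonicity of Rayleigh quotients along homogeneous flows [18].

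**Lemma 5:** We have $\varrho(\Phi x)\ge\varrho(x)>0$ and $\sup\varrho\ge2^{-\lambda_*}$.

*Proof:* Let $\Psi_\sigma x$ be the flow of the convex function $h$, and let $V(\sigma)$ be its speed. Solve $\dot\sigma=h(\Psi_\sigma x)$ with $\sigma(0)=0$. The right side is Lipschitz, so it stays positive along the solution. Since $\nabla(\mathcal E/2)=h\nabla h$ and normal cones are invariant under scaling, $\Psi_{\sigma(t)}x=\Phi_tx$. Hence

$$\frac d{dt}\log h(\Phi_tx)=-V(\sigma(t))^2.$$

This is nondecreasing in $t$, which proves the first claim.

Suppose that $\varrho\le2^{-\mu}$ everywhere, with $\mu>0$. The same identity shows that $V^2\ge\mu$ until $\Psi_\sigma x$ reaches $S$. It therefore reaches $S$, along a curve of length at most $\mu^{-1/2}\int V^2=\mu^{-1/2}h(x)$. Thus $\mu\le\lambda_*$. ∎

**Theorem 2:** Let $\theta_1=1$, and let the link noise have full support. If $\lambda_*<\min\{\frac12,\lambda_2\}$, then with positive probability some agent lies outside $X$ at infinitely many times. On this event $z\in\partial X$.

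*Proof:* Choose $\lambda_*<\mu_0<\mu_1<\mu_2<\min\{\frac12,\lambda_2\}$ and $\eta<\frac12-\mu_2$. For large $K$, let $G$ be the event that $|\Gamma_{i,K}-p_iK|\le\frac12K^{1/2+\eta}$ for all $i$. It has positive probability. On $G$, Hoeffding's inequality gives $\mathbb P(\mathcal B_j\mid\mathcal F_K)\le2m\exp(-j^{2\eta}/2)$ for $j>K$.

We first compare the iterates with the flow. Fix $k\ge K$, and put $y_j=\Phi_{\log(j/k)}x_k$ for $k\le j\le2k$. Along any trajectory $y(t)$ of $\Phi_t$, and for fixed $x\in\tilde X$, we have $\frac d{dt}\|x-y\|^2\le2y'\bar W(x-y)$. Since the speed is bounded,

$$\|x_{j-1}-y_j\|^2\le\|x_{j-1}-y_{j-1}\|^2+2a_jy_j'\bar W(x_{j-1}-y_j)+Cj^{-2}.$$

Combine this with (6). The terms containing $\bar W$ add up to $-2a_j\mathcal E(x_{j-1}-y_j)\le0$. So, on $G$, the quantities $e_j=\mathbb E[\|x_j-y_j\|^2\mid\mathcal F_K]$ satisfy

$$e_k=0,\qquad e_j\le(1+1/j)e_{j-1}+Cj^{-2+2\eta}.$$

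Hence $e_{2k}\le Ck^{-1+2\eta}$. For large $K$, Markov's inequality and a union bound show that on $G$, with conditional probability at least $\frac12$,

$$\|x_{2k}-\Phi x_k\|\le k^{-\mu_2}\qquad\text{for }k=K,2K,4K,\dots\tag{11}$$

Next we choose the state at time $K$. By Lemma 5, there is $x^\circ$ with $\varrho(x^\circ)>2^{-\mu_0}$. Take $K$ so large that $h(x^\circ)>K^{-\mu_1}$ and that, on $G$, every agent has updated by time $K$. Given $x_0,W_1,\dots,W_K$, the state $x_K$ is a continuous function of the link noises. On $G$, it equals $x^\circ$ if these are chosen so that each update has $v_{i,k}=x_i^\circ$. By full support, the event

$$G\cap\{\varrho(x_K)>2^{-\mu_0},\ h(x_K)>K^{-\mu_1}\}$$

has positive probability. So does its intersection with (11), on which we now work.

Lemma 5, nonexpansiveness and (11) give

$$h(x_{2k})\ge\varrho(x_k)h(x_k)-Ck^{-\mu_2},\qquad h(\Phi x_{2k})\ge\varrho(x_k)h(x_{2k})-Ck^{-\mu_2}.$$

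For large $K$, induction over $k=K,2K,\dots$ now yields

$$h(x_k)\ge k^{-\mu_1},\qquad\varrho(x_k)\ge2^{-\mu_0}-CK^{\mu_1-\mu_2}>2^{-\mu_1}.$$

Indeed, the first inequality propagates the bound on $h$. The second then shows that $\varrho$ loses at most $Ck^{\mu_1-\mu_2}$ per step, and these losses form a geometric series.

If all agents were in $X$ at such a time $k$, we would have $\Phi_tx_k=e^{-tQ^{-1}\bar W}x_k$, because this matrix is stochastic and $X$ is convex. That would give $\varrho(x_k)\le2^{-\lambda_2}<2^{-\mu_1}$, a contradiction. ∎

In the gossip protocol, $W_k=\frac12(e_j-e_l)(e_j-e_l)'$ for a random edge $\{j,l\}$ of a connected graph, where each edge has positive probability and $e_j$ is the $j$th coordinate vector.

**Corollary 1:** Consider gossip with $m\ge3$ and link noise of full support. Suppose that the graph stays connected when agent $i$ is removed, and that some $u\in\partial X$ is interior to $X_j$ for all $j\ne i$. Then the agents almost surely all remain in $X$ from some time on if and only if $\theta_1<1$.

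*Proof:* By Theorem 1, only $\theta_1=1$ needs to be considered. Let $\lambda$ be the minimum of $\phi'\bar W\phi/\phi'Q\phi$ over nonzero $\phi\in\mathbb R^m$ with $\phi_i=0$. By the Perron–Frobenius theorem, every minimizer has constant sign. Take a minimizer $\phi\ge0$ and a unit outer normal $\nu$ to $X$ at $u$. For small $t>0$, the point $x_j=u+t\phi_j\nu$ lies in $\tilde X$, and its nearest point in $S$ is $\mathbf u$. Hence $\lambda_*\le\lambda$.

For gossip, $\bar W_{jj}=p_j/2$. Testing with $e_j+e_l$, for an edge not containing $i$, gives $\lambda<\frac12$.

Finally, let $\psi$ be an eigenvector for $\lambda_2$, so that $\mathbf 1'Q\psi=0$. The quotient of $\psi-\psi_i\mathbf 1$ is at most $\lambda_2$, with equality only if $\psi_i=0$. In that case this vector changes sign and is not a minimizer. Thus $\lambda<\lambda_2$, and Theorem 2 applies. ∎

## V. Distributed Optimization

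We now consider algorithm (2). A pair $(\theta_1,\theta_2)$ satisfying Assumption 4 is called *interior-selecting* for a class of problems if $z\in\operatorname{ri}X^*$ almost surely for every problem in the class, on every network and for every noise allowed by our assumptions. A problem has *growth of order* $q\ge1$ if, for some $c>0$,

$$f(u)-f^*\ge c\operatorname{dist}(u,X^*)^q\qquad\text{for all }u\in X.$$

The case $q=1$ is that of sharp minima.

### A. Exact conditions on the step sizes

**Theorem 3:** The pair $(\theta_1,\theta_2)$ is interior-selecting for problems with growth of order $q$ if and only if all of the following hold:

i) $\theta_2-\theta_1\ge\frac14$;

ii) $\theta_2-\theta_1\ge q(\theta_1-\frac12)$;

iii) $1-\theta_2\ge(q-2)(\theta_1-\frac12)$ and $(q,\theta_2)\ne(2,1)$.

For $q=1$, condition (i) forces $\theta_1\le\frac34$ and implies the other two.

**Theorem 4:** Consider problems in which the $X_i$ are polytopes.

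a) For piecewise linear $f_i$, the pair $(\theta_1,\theta_2)$ is interior-selecting if and only if $\theta_2\ge2\theta_1-\frac12$.

b) For problems with growth of order $2$ in which each $f_i$ is the sum of a convex piecewise linear function and a convex function with Lipschitz gradient, the pair is interior-selecting if and only if $2\theta_1-\frac12\le\theta_2<1$.

These theorems have a consequence for sparsity. Suppose $f$ is a convex function plus a positive multiple of the $\ell_1$-norm. Since $f$ is constant on $X^*$, the absolute value of each coordinate is affine there. If it vanishes at a relative interior point, it vanishes on all of $X^*$. With interior-selecting step sizes, the support of $z$ is therefore almost surely the union of the supports of all solutions.

### B. Sufficiency

*Proof of sufficiency in Theorem 3:* We apply Lemma 4 with $\tau=0$. Condition (ii) says that $r_k\le s_k^q$, so $r_k\le s_k$. Condition (i) says that $g_kr_k\le s_k/k$, so (4) gives hypothesis (a).

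By (3), $D(x)\le C(\sqrt{\mathcal E(x)}+\operatorname{dist}(u,X^*))$. Writing $D=D(x)$, we obtain from (4) and the growth condition that

$$H_k(x,y)\ge c\min\{a_kD^2,g_kD^q\}-Cg_kr_k\qquad(y\in S).$$

Since $g_kr_k=a_kr_k^2\le\min\{a_ks_k^2,g_ks_k^q\}$, the last term is absorbed by the first when $D\ge Rs_k$ and $R$ is large.

As $ka_k\to\infty$, it remains to make $kg_kD^{q-2}$ large for $Rs_k\le D\le\rho$. If $q<2$, it is at least $\rho^{q-2}$, and we take $\rho$ small. If $q=2$, it tends to infinity by (iii). If $q>2$, it is at least $R^{q-2}$ by (iii), and we take $R$ large. This proves hypothesis (b). ∎

*Proof of sufficiency in Theorem 4:* The condition $\theta_2\ge2\theta_1-\frac12$ says that $r_k\le s_k$. We construct sets $S_k$ that follow the minimizers of a penalized problem.

Fix $\mathbf w_0\in S$. Let $F^0$ be obtained from $F$ by linearizing its smooth part at $\mathbf w_0$, and put $B=F-F^0\ge0$. In case (a), $B=0$. The optimality conditions for $F$ and $F^0$ agree at $\mathbf w_0$. Hence the minimum of $F^0$ over $\{\mathbf u:u\in X\}$ is $F^*$, its set of minimizers $S^0$ contains $S$, and $B=0$ on $S$. Since $B$ is nonnegative with Lipschitz gradient, $|\nabla B|^2\le CB$, so $\sqrt B$ is Lipschitz.

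The function

$$\psi(b)=\min\{F^0(x):x\in\tilde X,\ \bar W^{1/2}x=b\}-F^*$$

is polyhedral and convex, with $\psi(0)=0$. Near $0$ it therefore coincides with a positively homogeneous polyhedral convex function $\psi_0\le\psi$. Let $-c_0=\min_b\{\psi_0(b)+|b|^2/2\}$. By homogeneity,

$$J_r(x):=F^0(x)-F^*+\frac{\mathcal E(x)}{2r}+c_0r\ge0\qquad(x\in\tilde X,\ r>0),$$

and the minimum of $J_r$ is zero for small $r$. Choose $\tau>0$ and $y^\circ\in\tilde X$ with $J_{1/\tau}(y^\circ)=0$, and define $S_k$ as in Lemma 4.

For $y\in S_k$ we have $\mathcal E(y)=\tau^2r_k^2\mathcal E(y^\circ)$. Convexity of $F^0$ then gives $J_{r_k}(y)\le\tau r_kJ_{1/\tau}(y^\circ)=0$. Also $B(y)\le Cr_k^2$. Using $2x'\bar W(x-y)\ge\mathcal E(x)-\mathcal E(y)$, we get

$$H_k(x,y)\ge2g_k\big(J_{r_k}(x)+B(x)-Cr_k^2\big).\tag{12}$$

Assumption 4 gives $g_kr_k\le1/k$, so $g_kr_k^2\le s_k/k$. Hypothesis (a) of Lemma 4 follows.

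Linear programs have sharp minima [15], so $F^0(\mathbf u)-F^*\ge c\operatorname{dist}(\mathbf u,S^0)$ for $u\in X$. Together with (3) and Young's inequality, this gives

$$J_r(x)\ge c\operatorname{dist}(x,S^0)-Cr.\tag{13}$$

In case (a), $S^0=S$, and therefore $H_k(x,y)\ge g_k(cD(x)-Cr_k)$.

In case (b), let $\bar x$ be the point of $S^0$ nearest to $x$. Quadratic growth gives $cD(\bar x)^2\le F(\bar x)-F^*=B(\bar x)$. Hence $D(x)\le C(\sqrt{B(x)}+\operatorname{dist}(x,S^0))$. By (13), boundedness of $\tilde X$ and $J_r\ge0$, we also have $\operatorname{dist}(x,S^0)^2\le C(J_r(x)+r^2)$. So (12) gives $H_k(x,y)\ge g_k(cD(x)^2-Cr_k^2)$.

Finally, $|\operatorname{dist}(x,S_k)-D(x)|\le Cr_k\le Cs_k$. Hypothesis (b) of Lemma 4 thus holds for large $R$. In case (a) we use $kg_k\ge1$ and take $\rho$ small, and in case (b) we use $kg_k\to\infty$. ∎

### C. Necessity

All counterexamples have two agents in the plane, exact subgradients, standard Gaussian link noise, and

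$$W_k=W=\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Thus $\alpha_{i,k}=a_k$ and $\gamma_{i,k}=g_k$. Write points as $(u,t)$, and take

$$X_1=X_2=[u_-,1]\times[0,1],\qquad f_1(u,t)=\varphi(u,t)-t,\qquad f_2(u,t)=2t.$$

We specify $u_-\in\{0,-1\}$ and a convex $\varphi\ge0$ on $(-2,2)^2$, and extend $\varphi$ to a convex Lipschitz function on the plane. In each example, the $t$-components of the subgradients of $\varphi$ are at most $\frac12$ on this square, and $X^*=[0,1]\times\{0\}$. We show that $z=(0,0)$ with positive probability.

*Common construction.* Write $x_{i,k}=(u_{i,k},t_{i,k})$ and $v_{i,k}=(\hat u_{i,k},\hat t_{i,k})$. Let $u_k,\hat u_k,\zeta_k^u\in\mathbb R^2$ collect the $u$-coordinates of the two agents, and let $\zeta^t_{1,k}$ be the $t$-coordinate of $\zeta_{1,k}$. For a large $K$ and $k>K$, define

$$n_k=(I-a_kW)n_{k-1}+a_k\zeta_k^u,\qquad n_K=-\tfrac12\sum_{j>K}a_j(\zeta^u_{1,j}+\zeta^u_{2,j})\,\mathbf 1,$$

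$$\omega_k=(1-a_k/2)\,\omega_{k-1}+a_k\zeta^t_{1,k},\qquad\omega_K=0.$$

These variables are centered Gaussian. The sum of the components of $n_k$ is a tail of the noise series, so its variance is at most $Cs_k^2$. Their difference and $\omega_k$ have variance at most $Ca_k\le Cs_k^2$. This follows by induction from $a_{k-1}-a_k=o(a_k^2)$.

Fix a small $\varepsilon>0$. For large $K$, Gaussian tail bounds show that with probability at least $\frac12$ all of the following hold:

- $a_k|\zeta_k|<\frac12$ for $k>K$, so that $v_{i,k}\in(-2,2)^2$;
- $|n_k|\le k^\varepsilon s_k$ for $k\ge K$;
- if $\theta_2<\frac32\theta_1$, then $|\omega_k|\le r_k/4$ for $k\ge K$.

This event depends only on the noise after time $K$. Independently of it, $x_{1,K}=x_{2,K}=(u_-,1)$ with positive probability. We work on the intersection of the two events.

If $\theta_2<\frac32\theta_1$, then $t_{1,k}\ge r_k+\omega_k$ for $k\ge K$. Indeed, this bound at time $k-1$ and $t_{2,k-1}\ge0$ give $\hat t_{1,k}\ge r_k-g_k/2+\omega_k$, and the subgradient step adds at least $g_k/2$. In particular,

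$$\hat t_{1,k}\ge r_k/2\qquad(k>K).\tag{14}$$

In each example we choose deterministic $\ell_k\in\mathbb R^2$ with $\ell_k\to0$ and $n_k+\ell_k\ge u_-\mathbf 1$. We then prove by induction the componentwise bound

$$u_k\le n_k+\ell_k\qquad(k\ge K),\tag{15}$$

which forces $z=(0,0)$. The bound holds at time $K$. Since $I-a_kW$ has nonnegative entries, the bound at time $k-1$ gives $\hat u_k\le n_k+(I-a_kW)\ell_{k-1}$. Projection preserves (15). It is therefore enough to check that

$$\hat u_k-g_k\beta_ke_1\le n_k+\ell_k,\tag{16}$$

where $\beta_k$ is the $u$-component of the subgradient used by agent 1.

*Example 1: disagreement creates a drift along $X^*$.* Suppose that (i) fails. Then $\theta_2<\frac32\theta_1$. Take

$$u_-=0,\qquad\varphi=\tfrac18\,t_+^{1+\varepsilon}(3-u)^{-\varepsilon}.$$

This is convex, being a perspective function. Since $f\ge t$, the problem has growth of order $1$, and hence of every order. By (14), $\beta_k\ge cr_k^{1+\varepsilon}$. With this $c$, let

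$$\ell_k=(I-a_kW)\ell_{k-1}-cg_kr_k^{1+\varepsilon}e_1,\qquad\ell_K=\frac c2\sum_{j>K}g_jr_j^{1+\varepsilon}\,\mathbf 1.$$

Then (16) holds. The sum of the components of $\ell_k$ is $c\sum_{j>k}g_jr_j^{1+\varepsilon}$, which has exact order $ka_kr_k^{2+\varepsilon}$. By induction, their difference is at most $Cr_k^{2+\varepsilon}$ in absolute value, which is of smaller order. Finally,

$$ka_kr_k^{2+\varepsilon}/s_k=k^{1/2-(2+\varepsilon)(\theta_2-\theta_1)},$$

and this exponent exceeds $\varepsilon$ when $\varepsilon$ is small. Thus $n_k+\ell_k\ge0$, as required.

*Example 2: disagreement enlarges the region in which there is no drift.* Suppose that (ii) fails and $\theta_2<\frac32\theta_1$. Take

$$u_-=-1,\qquad\varphi=\tfrac12\big((-u)_+^q-t\big)_+,\qquad\ell_k=0.$$

Here $f\ge\frac12(t+(-u)_+^q)$, so the problem has growth of order $q$. For small $\varepsilon$, both $k^\varepsilon s_k$ and $g_k$ are $o(r_k^{1/q})$.

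If $\hat u_{1,k}>-(r_k/2)^{1/q}$, then (14) shows that $\varphi$ vanishes near $v_{1,k}$, so $\beta_k=0$. Otherwise,

$$\hat u_{1,k}-g_k\beta_k\le-(r_k/2)^{1/q}+Cg_k\le n_{1,k}.$$

In both cases (16) holds.

*Example 3: the agents approach $X^*$ too slowly.* Suppose that (iii) fails. Then $q\ge2$, and there is $\mu\in(0,\theta_1-\frac12)$ with $(q-2)\mu\ge1-\theta_2$. Take $\varepsilon<\theta_1-\frac12-\mu$ and

$$u_-=-1,\qquad\varphi=\frac{\mu}{q2^{q-1}}(-u)_+^q,\qquad\ell_k=-k^{-\mu}\mathbf 1,$$

with $\varphi$ extended along its tangent for $u\le-2$. The problem has growth of order $q$.

For large $k$, the map $u\mapsto u-g_k\partial_u\varphi$ is nondecreasing. At $u=n_{1,k}-(k-1)^{-\mu}\ge-2k^{-\mu}$, it adds at most

$$\mu k^{-\theta_2-(q-1)\mu}\le\mu k^{-1-\mu}\le(k-1)^{-\mu}-k^{-\mu}.$$

This proves (16).

*Proof of necessity in Theorems 3 and 4:* If (i) or (iii) fails, use Example 1 or 3, respectively. If (iii) holds and (ii) fails, then

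$$\theta_2-\theta_1<q(\theta_1-\tfrac12)\le2\theta_1-\theta_2.$$

So $\theta_2<\frac32\theta_1$, and Example 2 applies. This completes Theorem 3.

If $\theta_2<2\theta_1-\frac12$, then (ii) fails for $q=1$, and $\theta_2<\frac32\theta_1$ because $\theta_1<1$. Example 2 with $q=1$ belongs to both classes of Theorem 4. If $\theta_2=1$, Example 3 with $q=2$ belongs to the class in Theorem 4(b). ∎

## VI. Conclusion

Nondegenerate link noise makes the consensus algorithm of [1] exactly feasible in finite time for every $\theta_1\in(\frac12,1)$. For the optimization algorithm, we found necessary and sufficient conditions on the two exponents for the limit to lie in the relative interior of the optimal set, including the cases of equality.

Two questions remain open. For consensus with $\theta_1=1$, Theorems 1 and 2 do not cover the cases $\lambda_*=\frac12$ and $\lambda_*=\lambda_2<\frac12$. Also, Theorem 1 gives no bound on the distribution of the time at which the agents become permanently feasible.

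## Appendix

*Proof of Lemma 2:* The step sizes of agent $i$ matter only when $\chi_{i,k}=1$. We may therefore replace $\Gamma_{i,k}$ in them by $1+\Gamma_{i,k-1}$, which makes them $\mathcal F_{k-1}$-measurable.

On $\mathcal B_k\in\mathcal F_{k-1}$, take $M_k=0$ and $b_k=C(1+|\zeta_k|)$. Then (6) holds by compactness of $\tilde X$.

Off $\mathcal B_k$, for large $k$,

$$p_i^{\theta_1}\alpha_{i,k}=a_k(1+O(\kappa_k)),\qquad p^{\theta_1}\gamma_{i,k}=p^{\theta_1-\theta_2}g_k(1+O(\kappa_k)).$$

Here and below, the subgradient terms are absent for algorithm (1). Let $\Delta$ be the increment of the joint state before projection. Each $P_{X_i}$ is nonexpansive, so

$$\|x_k-y\|^2\le\|x_{k-1}-y\|^2+2(Q\Delta)'(x_{k-1}-y)+\|\Delta\|^2,$$

and $\mathbb E[\|\Delta\|^2\mid\mathcal F_{k-1}]\le Ca_k^2$. Put

$$M_k=Q\Delta-\mathbb E[Q\Delta\mid\mathcal F_{k-1}]-a_k\zeta_k,\qquad\bar d_i=\mathbb E[\chi_{i,k}d_{i,k}\mid\mathcal F_{k-1}].$$

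Since $W_k$ is bounded and vanishes on $S$, we have $|W_kx_{k-1}|\le CD_{k-1}$. This gives the stated properties of $M_k$, and also

$$\mathbb E[Q\Delta\mid\mathcal F_{k-1}]=-a_k\bar Wx_{k-1}-p^{\theta_1-\theta_2}g_k\bar d+O\big(\kappa_ka_k(D_{k-1}+r_k)\big).$$

The subgradient inequality and the Lipschitz property of $f_i$ give

$$d_{i,k}'(x_{i,k-1}-y_i)\ge f_i(x_{i,k-1})-f_i(y_i)-C|v_{i,k}-x_{i,k-1}|.$$

Multiplying by $\chi_{i,k}$ and taking conditional expectations, we obtain

$$\bar d_i'(x_{i,k-1}-y_i)\ge p\big(f_i(x_{i,k-1})-f_i(y_i)\big)-Ca_k.$$

This holds almost surely for a countable dense set of $y$, and hence for all $y$. Substitution gives (6) with $b_k=\|\Delta\|^2+Cg_ka_k$. ∎
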